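# The Price of Arbitrary Behavior in Off-Policy Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree backup algorithm learns the value of a target policy under any behavior that keeps visiting every state–action pair, even if that behavior is nonstationary, non-Markov and unknown. We determine what this freedom costs in accuracy. Under stationary behavior, the attainable error is the Cramér–Rao standard error computed from the visit counts. Under arbitrary behavior, existing guarantees can be larger by a factor $\sqrt K$, where $K$ is the number of relevant state–action pairs. We show that the correct factor is $K^{1/4}$. Our main results are 1) an estimator that attains this factor under every behavior without knowing it, 2) a matching lower bound, which holds near every recurrent, nondegenerate MDP even when the behavior is known, and 3) a proof that every estimator that ignores the order of the data loses the full $\sqrt K$. The first two bounds also match in their dependence on the confidence level. The results concern discounted, table-lookup problems, and the new estimator uses a rough model of the environment.

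## 1. Introduction

The data available for off-policy learning seldom come from one fixed policy. They usually come from an agent that is itself learning, so what it does next depends on what it has seen. Precup, Sutton and Singh (2000) showed that this is no obstacle to consistency. Their tree backup algorithm converges under any *non-starving* behavior, meaning one that visits every state–action pair infinitely often. They compared efficiency only by experiment, and only under stationary behavior.

Efficiency under stationary behavior is now well understood. There is a Cramér–Rao bound, and evaluating the target policy in the empirical model attains it asymptotically (Jiang & Li, 2016; Yin & Wang, 2020; Kallus & Uehara, 2022). The bound depends on the behavior only through the number of visits to each pair. One might therefore hope that the same counts give the same accuracy however they came about.

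In this paper we show that they do not, and we find the size of the loss. With $K$ relevant pairs and failure probability $e^{-\ell}$, the optimal error under arbitrary behavior is the Cramér–Rao standard error multiplied by

$$\kappa=\big(\ell\,(K+\ell)\big)^{1/4},$$

up to absolute constants. Under stationary behavior the multiplier is $\sqrt\ell$. At a fixed confidence level, arbitrary behavior can thus make $\sqrt K$ times as many visits necessary, and that many suffice.

It is well known that adaptive sampling biases sample averages (Nie et al., 2018). Guarantees that allow arbitrary sampling usually control the errors of all $K$ averages together, at a cost of $\sqrt K$ times logarithmic factors. This is true of confidence ellipsoids (Abbasi-Yadkori, Pál & Szepesvári, 2011; Kaufmann & Koolen, 2021) and, in the worst case, of the instance-dependent analysis of the empirical model by Madhow et al. (2023), which is the closest work on our problem. Debiasing and adaptive weighting restore asymptotic normality under further conditions (Deshpande et al., 2018; Hadad et al., 2021), but do not identify the optimal dependence on $K$.

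For adaptive linear regression with general covariates, losing the square root of the dimension is unavoidable (Lattimore, 2023; Lin et al., 2023). The table-lookup case turns out to be different, and as far as we know the fourth root is new even for multi-armed bandits. Recent exponential lower bounds for history-dependent behavior (Jajoo, 2026; Luo et al., 2026) rely on hidden states, whereas our states are fully observed.

## 2. MDP Notation and the Nominal Standard Error

The state set $S$ and action set $A$ are finite, with $|A|\ge2$. A visit to a pair $x=(s,a)$ produces an *outcome* $(r,s')$ whose law, given the whole past, is $P_x$. Rewards lie in $[0,1]$. The next state may be terminal, in which case its value is zero and a new episode begins. Time $t$ counts transitions across episodes. The discount rate is $\gamma<1$, and $H=1/(1-\gamma)$.

A *behavior* is any rule for choosing actions from the past and from its own randomness. It may be tailored to the MDP, as it would be for an agent with earlier experience of the task.

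We are given a target policy $\pi$ and a distribution $\nu$ over pairs, and we wish to estimate

$$J=\sum_x\nu(x)Q^\pi(x).$$

A single action value is the case in which $\nu$ is a point mass. Let $X$ be the set of pairs with $\pi(x)>0$ or $\nu(x)>0$, and let $K=|X|$. Let $d(x)$ be the expected discounted number of visits to $x$ when starting from $\nu$ and following $\pi$.

For a function $Q$ on $X$, the tree backup TD error of an outcome at $x$ is

$$\delta^Q=r+\gamma\sum_{a'}\pi(s',a')Q(s',a')-Q(x).$$

Summing discounted TD errors along a target trajectory gives, for every $Q$,

$$J=\sum_x\nu(x)Q(x)+\sum_x d(x)\,E_x\{\delta^Q\}.\tag{1}$$

Let $\sigma(x)$ be the standard deviation of $\delta^{Q^\pi}$ under $P_x$, and put $w(x)=d(x)\sigma(x)$. Let $N_t(x)$ be the number of visits to $x$ by time $t$, and let $n_t=\min_{x\in X}N_t(x)$. The *nominal standard error* is

$$\mathrm{se}_t=\Big(\sum_{x\in X}\frac{w(x)^2}{N_t(x)}\Big)^{1/2}.$$

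Its square is the Cramér–Rao bound that would apply if the counts had been fixed in advance. For a failure probability $\eta\in(0,1)$ we write

$$\ell=\log(3/\eta),\qquad \kappa=\big(\ell(K+\ell)\big)^{1/4}.$$

We use a standard representation of the data. For each pair, draw in advance an infinite list of independent outcomes, and let the $i$th visit read the $i$th entry. This gives the correct law under every behavior. The behavior determines how much of each list is revealed.

## 3. Order-Blind Estimators

Call an estimator *order-blind* if it depends only on the multiset of outcomes observed at each pair. Any function of the empirical model and the visit counts is order-blind. On one-step episodes, so are all the estimators of Precup et al. (2000) with sample-average step sizes.

The difficulty for these estimators is that the behavior can stop visiting each pair at a moment when its average is too high. The $K$ errors then add up instead of cancelling. No order-blind correction can repair this.

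**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $K$, and then for all sufficiently large $n$. For every order-blind estimator $\hat J$, there are an MDP with one-step episodes and a non-starving behavior such that, at time $t=2Kn$, every $x\in X$ has $n\le N_t(x)\le 2n$, and*

$$\Pr\big\{|\hat J-J|\ge c\sqrt K\,\mathrm{se}_t\big\}\ge 1/3 .$$

The proof (see appendix) constructs two behaviors that cause opposite biases but produce nearly the same distribution of empirical models.

## 4. Clipped Doubling

We first treat the simpler problem of estimating a sum of $K$ means from $K$ lists. The idea is to limit how far each estimate can still move. If an estimate can move only a little after its $N$th observation, then withholding the later observations can do only a little harm.

Write $\bar Z(n)$ for the average of the first $n$ entries of a list, and $\mathrm{clip}(z,\tau)$ for the point of $[-\tau,\tau]$ nearest to $z$.

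---

**Algorithm 1** Clipped Doubling

The inputs are a list $Z_1,Z_2,\dots$, a scale $u$, a block size $m$ and a gain $g>0$.

1. After $m$ entries, set $\hat\mu\leftarrow\bar Z(m)$.
2. For $n=m,2m,4m,\dots$, when entry $2n$ arrives, set
$$\hat\mu\leftarrow\hat\mu+\mathrm{clip}\big(\bar Z(2n)-\bar Z(n),\;gu^2/n\big).$$

The value held after $N\ge m$ entries is denoted $\hat\mu(N)$.

---

The clipping level falls as $1/n$, while the increments fall only as $1/\sqrt n$. For fixed $g$, therefore, $\hat\mu(N)$ converges to a limit that generally differs from the mean. That limit is nevertheless unbiased. Exchanging the two halves of the first $2n$ entries reverses the sign of the increment, so clipping introduces no bias for any distribution of the entries.

The $K$ limits do not depend on the behavior, and their errors cancel in the usual way. The behavior affects only the distance from each estimate to its limit.

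**Theorem 2** *Consider $K$ independent lists. Suppose that list $x$ has independent, identically distributed entries with mean $\mu_x$, variance at most $u_x^2$, and values in an interval of length $B$. Run Algorithm 1 on list $x$ with scale $u_x$, where $gB\le m$. With probability at least $1-2e^{-\ell}$, simultaneously for all integers $N_x\ge m$,*

$$\Big|\sum_x\hat\mu_x(N_x)-\sum_x\mu_x\Big|\le\frac{3\kappa^2}{g}+4g\sum_x\frac{u_x^2}{N_x}.$$

Balancing the two terms gives an error below $7\kappa(\sum_xu_x^2/N_x)^{1/2}$, which is the source of the fourth root. Because the bound covers all counts at once, it would hold even for a behavior that could see future outcomes. The proof is in the appendix.

## 5. Clipped Doubling for MDPs

Equation (1) expresses $J$ as a sum of $K$ means, but with unknown weights. We estimate the weights from the first $m$ entries of each list, which the behavior cannot bias. We then make the usual doubly robust correction (see Kallus & Uehara, 2022), with Algorithm 1 in place of sample averages.

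---

**Algorithm 2** Policy Evaluation by Clipped Doubling

The parameters are $\eta$, an integer $m\ge2$ and a gain $0<g\le m/H^2$. The output is defined when $n_t\ge2m$.

1. Form the empirical MDP from the first $m$ outcomes of each pair in $X$. Let $\tilde Q$ and $\tilde d$ be its action values and discounted visit counts under $\pi$. Let $\tilde\sigma(x)$ be the sample standard deviation of $\delta^{\tilde Q}$ over those $m$ outcomes, with divisor $m-1$.
2. Set $\zeta=4\sqrt{(K+\ell)/m}$ and $u_x=\tilde d(x)\big(\tilde\sigma(x)+4H^2\zeta\big)$.
3. For each $x$, run Algorithm 1 with scale $u_x$ on the values of $\tilde d(x)\,\delta^{\tilde Q}$ at outcomes $m+1,m+2,\dots$.
4. With $\widehat{\mathrm{se}}_t^{\,2}=\sum_xu_x^2/N_t(x)$, output the estimate and radius
$$\hat J_t=\sum_x\nu(x)\tilde Q(x)+\sum_x\hat\mu_x\big(N_t(x)-m\big),\qquad \rho_t=\frac{3\kappa^2}{g}+8g\,\widehat{\mathrm{se}}_t^{\,2}+\frac{64H^4(K+\ell)}{m}.$$

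---

The parameters can be set from a desired accuracy, or chosen from the data as follows. When $n_t\ge4$, let $m=2^i$ be the largest power of two not exceeding $n_t/2$. Run Algorithm 2 with $\eta/(i(i+1)^2)$ in place of $\eta$, once for each $g$ such that $gH^2\in\{1,2,4,\dots,m\}$. Keep the run with the smallest radius, and set

$$I_t=[\hat J_t-\rho_t,\;\hat J_t+\rho_t]\cap[0,H].$$

**Theorem 3** *The following hold for every MDP and every behavior.*

*(a) Given $0<\varepsilon\le H$, take $g=9\kappa^2/\varepsilon$ and $m=\lceil1600H^4(K+\ell)/\varepsilon\rceil$. With probability at least $1-\eta$, we have $|\hat J_t-J|\le\varepsilon$ at every time at which*

$$\mathrm{se}_t\le\frac{\varepsilon}{20\kappa}\qquad\text{and}\qquad n_t\ge2m.$$

*(b) Let $\ell_t=\ell+3\log\log_2n_t$. With probability at least $1-\eta$, at every time with $n_t\ge4$, the interval $I_t$ contains $J$ and has half-length at most*

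$$14\big(\ell_t(K+\ell_t)\big)^{1/4}\,\mathrm{se}_t+\frac{1600H^4(K+\ell_t)}{n_t}.$$

If all $w(x)$ are positive, the first condition in (a) forces $n_t$ to be at least of order $\varepsilon^{-2}$, so the second is automatic for small $\varepsilon$. The bound in (b) tends to zero under every non-starving behavior. The proof (see appendix) applies Theorem 2 conditionally on the outcomes used in step 1.

## 6. A Matching Lower Bound

The behaviors in Theorem 1 use knowledge of the MDP that the estimator lacks. One might expect the loss to disappear when the behavior is a known function of the data, since its action probabilities then cancel from every likelihood ratio. We now show that the factor $\kappa$ remains.

Call an MDP *recurrent* if there are $D$ and $p>0$ such that, from any state and however actions are chosen, each state is visited within $D$ steps with probability at least $p$. This holds, for example, if episodes can start in every state and terminate under every policy. Call the MDP *nondegenerate* if $w(x)>0$ for all $x\in X$.

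**Theorem 4** *There is an absolute constant $C$ with the following property. Fix $\pi$, $\nu$, any recurrent nondegenerate MDP $\mathcal M_0$, and $\eta\le1/20$. For all sufficiently small $\varepsilon$, there are a non-starving behavior $b$ that always gives every action positive probability, a time $t$, and a finite family of MDPs with outcome laws within $O(\varepsilon)$ of those of $\mathcal M_0$ in total variation, such that:*

*(a) in every member of the family, $\mathrm{se}_t\le C\varepsilon/\kappa$ with probability tending to one as $\varepsilon\to0$;*

*(b) every estimator based on the first $t$ transitions, even one that knows $b$ and the family, has $\Pr\{|\hat J-J|>\varepsilon\}>\eta$ in some member.*

The idea of the proof (see appendix) is as follows, for fixed $\eta$. We construct exponentially many alternatives to $\mathcal M_0$. Each alters $k\approx\sqrt K$ pairs, and each altered pair adds about $h$ to $J$.

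The behavior samples all the alterable pairs until one alternative has just enough evidence to offset the number of alternatives. It then stops visiting that alternative's $k$ pairs and visits all the other pairs many more times. The nominal standard error falls to about $h\sqrt k$. But the later data say nothing about the choice between that alternative and $\mathcal M_0$, whose values differ by about $hk$.

The stopping rule is the threshold decoder used for variable-length channel codes (Polyanskiy, Poor & Verdú, 2011). The overlap calculation that limits $k$ to about $\sqrt K$ is familiar from sparse signal detection (e.g., Baraud, 2002).

## 7. Comparing the Assumptions on Behavior

The table gives the order of the worst-case ratio of error to nominal standard error, at fixed confidence and for large counts.

| Behavior | Estimator | Ratio |
|---|---|---|
| Stationary, unknown | Empirical model | $1$ (earlier work) |
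| Arbitrary, unknown | Any order-blind estimator | at least $K^{1/2}$ (Theorem 1) |
| Arbitrary, unknown | Algorithm 2 | at most $K^{1/4}$ (Theorem 3) |
| Arbitrary, known | Any estimator | at least $K^{1/4}$ (Theorem 4) |

The last two rows bear on the choice between importance sampling, which needs the behavior's probabilities, and tree backup, which does not. In the worst case, knowing those probabilities improves the optimal error by at most a constant factor.

The full loss requires very unpredictable counts. If each count is known in advance to within a factor $R$, one can keep only the guaranteed outcomes and lose a factor $\sqrt R$. The behavior in Theorem 4 has $R$ of order $\sqrt K$ at fixed confidence.

Protection against such behavior need not cost anything when the behavior is benign. Take any other estimate and move it to the nearest point of $I_t$. On the event of Theorem 3(b), its error does not increase and is at most the length of $I_t$. The protection also extends to many target policies learned from one data stream: for $G$ policies fixed in advance, replace $\ell$ by $\ell+\log G$.

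## 8. Conclusions

We have determined, up to absolute constants, the accuracy attainable in table-lookup off-policy evaluation when nothing is assumed about the behavior. At fixed confidence, the optimal error exceeds the Cramér–Rao standard error by the fourth root of the number of relevant pairs. Attaining it under unknown behavior requires using the order of the data.

We have not optimized the constants or the term of order $1/n_t$, and we do not show that the iterated logarithm in Theorem 3(b) is necessary. It remains open whether an incremental, model-free method can give a comparable guarantee.

## Appendix

### Proof of Theorem 1

Take one state and $K+1$ actions, each of which ends the episode. Action $x\le K$ pays a Bernoulli reward with mean $\mu_x$, and the last action pays zero. Let $\pi$ and $\nu$ be uniform on the first $K$ actions. Draw the $\mu_x$ independently and uniformly from $[0,1]$.

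Let $\bar Z_x(n)$ be the average of the first $n$ rewards in list $x$, and put $\xi_x=\bar Z_x(n)-\mu_x$. Behavior $b_\pm$ takes each action $x\le K$ exactly $n$ times, and then $n$ more times if $\pm\xi_x>0$. It takes the last action until time $t=2Kn$, and acts uniformly at random afterwards. Writing $N_x=N_t(x)$, we have $n\le N_x\le2n$ and $\mathrm{se}_t\le1/(2\sqrt{Kn})$.

*The biases are opposite.* Let $e_x=\bar Z_x(N_x)-\mu_x$. Since $E\xi_x=0$,

$$E e_x=-\tfrac12E\{\xi_x1_{\pm\xi_x>0}\}=\mp\tfrac14E|\xi_x|,\qquad Ee_x^2\le 1/n.$$

By the central limit theorem and uniform integrability, $\sqrt n\,E|\xi_x|$ tends to a positive absolute constant. The $e_x$ are independent. Chebyshev's inequality therefore gives an absolute $c>0$ such that, for large $K$ and $n$, their average $\bar e$ satisfies

$$\Pr\nolimits_\pm\{\mp\bar e\ge c/\sqrt n\}\ge0.9 .$$

*The order-blind data are nearly the same.* These data are the independent pairs $(N_x,\bar Z_x(N_x))$. Dropping the index $x$, their law is

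$$\Pr\nolimits_\pm\{N=n,\bar Z(N)=y\}=\Pr\{\bar Z(n)=y\}\Pr\{\pm\xi<0\mid\bar Z(n)=y\},$$

$$\Pr\nolimits_\pm\{N=2n,\bar Z(N)=y\}=\Pr\{\bar Z(2n)=y\}\Pr\{\pm\xi>0\mid\bar Z(2n)=y\}.$$

Under either conditioning, $\mu$ has a beta distribution, and $\sqrt n(y-\mu)$ is asymptotically centered normal, uniformly for $y$ in compact subsets of $(0,1)$. In the first case $\xi=y-\mu$. In the second, $\xi=(y-\mu)+(\bar Z(n)-y)$, where the last term is conditionally symmetric and independent of $\mu$.

Both conditional probabilities thus tend to $1/2$, uniformly on such subsets. Each of $\bar Z(n)$ and $\bar Z(2n)$ is uniform on its grid. So, for fixed $K$, the total variation distance between the two laws of the order-blind data tends to zero.

*Conclusion.* Write $\hat J-J=U+\bar e$, where $U=\hat J-K^{-1}\sum_x\bar Z_x(N_x)$ is order-blind. Either $\Pr_-\{U\ge0\}\ge1/2$, or $\Pr_+\{U<0\}\ge1/2-o(1)$. For one of the signs, therefore, $|\hat J-J|\ge c/\sqrt n\ge c\sqrt K\,\mathrm{se}_t$ with probability at least $0.4-o(1)>1/3$. This probability is an average over $(\mu_x)$, so some fixed $(\mu_x)$ satisfies the same bound. $\diamond$

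### Proof of Theorem 2

Consider one list. For $j\ge0$ put

$$m_j=2^jm,\qquad \Delta_j=\bar Z(2m_j)-\bar Z(m_j),\qquad z_j=g^2u^2/m_j,\qquad R_j=\Delta_j-\mathrm{clip}(\Delta_j,z_j/g).$$

The first update not made after $N$ entries has $m_j>N/2$, and the clipping levels halve at each update. Hence $\hat\mu(\infty)$ exists, and for every $N\ge m$,

$$|\hat\mu(N)-\hat\mu(\infty)|\le4gu^2/N.\tag{2}$$

By the strong law of large numbers, $\mu-\hat\mu(\infty)=\sum_jR_j$ almost surely. We bound the moment generating function of this sum in three steps. Fix $a\in[-1,1]$, and let $j$ range over a finite initial segment.

*Step 1.* Exchanging the first two blocks of $m_j$ entries preserves the law of the list, reverses $\Delta_j$, and leaves every later increment unchanged. So $R_j$ is symmetric given $R_{j+1},R_{j+2},\dots$. Integrating out $R_0$, then $R_1$, and so on gives

$$E\prod_j\frac{e^{agR_j}}{\cosh(agR_j)}=1.$$

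This is a standard device for conditionally symmetric variables (see de la Peña, 1999). By Cauchy–Schwarz,

$$E\exp\Big(\frac{ag}2\sum_jR_j\Big)\le\Big(E\prod_j\cosh(agR_j)\Big)^{1/2}.\tag{3}$$

*Step 2.* The power series of $\cosh$ gives $\cosh(ay)-1\le a^2(\cosh y-1)$. Also, $e^{-y}(\cosh y-1)=(1-e^{-y})^2/2$ is increasing for $y\ge0$. Since $g|R_j|=(g|\Delta_j|-z_j)_+$, these facts imply

$$\cosh(agR_j)\le1+p_j\big(\cosh(g\Delta_j)-1\big),\qquad p_j=a^2e^{-z_j}\in[0,1].$$

Let the variables $\chi_j$ be independent of each other and of the list, equal to $\pm1$ with probability $p_j/2$ each, and equal to zero otherwise. Then

$$\prod_j\cosh(agR_j)\le E_\chi\exp\Big(g\sum_j\chi_j\Delta_j\Big).\tag{4}$$

*Step 3.* Each $\Delta_j$ is a linear combination of the centered entries $Z_i-\mu$. Its coefficients are $-1/(2m_j)$ on the first $m_j$ entries and $+1/(2m_j)$ on the next $m_j$. These coefficient vectors are orthogonal. For fixed $\chi$, therefore,

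$$\sum_j\chi_j\Delta_j=\sum_ic_i(Z_i-\mu),\qquad |c_i|\le\frac1m,\qquad\sum_ic_i^2=\sum_j\frac{\chi_j^2}{2m_j}.$$

Because $gB\le m$, we may apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to each term $gc_i(Z_i-\mu)$. This gives

$$E\Big\{\exp\Big(g\sum_j\chi_j\Delta_j\Big)\Bigm|\chi\Big\}\le\exp\Big(\sum_j\chi_j^2z_j/2\Big).$$

Averaging over $\chi$ in (4),

$$E\prod_j\cosh(agR_j)\le\prod_j\big(1+p_j(e^{z_j/2}-1)\big)\le\exp\Big(a^2\sum_j\big(e^{-z_j/2}-e^{-z_j}\big)\Big)\le e^{a^2}.$$

The last sum telescopes because $z_{j+1}=z_j/2$.

Now let $W=\sum_x(\mu_x-\hat\mu_x(\infty))$. By (3), Fatou's lemma and independence of the lists, $Ee^{agW/2}\le e^{Ka^2/2}$. Take $a=\pm\sqrt{\ell/(K+\ell)}$. Markov's inequality shows that, with probability at least $1-2e^{-\ell}$,

$$g|W|\le K|a|+2\ell/|a|\le3\kappa^2 .$$

This event does not involve the counts. Adding (2) over the lists completes the proof. $\diamond$

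### Proof of Theorem 3

We first show that, for fixed parameters and with probability at least $1-\eta$, every time with $n_t\ge2m$ satisfies

$$|\hat J_t-J|\le\rho_t,\qquad \kappa\,\widehat{\mathrm{se}}_t\le\kappa\,\mathrm{se}_t+\frac{23H^3(K+\ell)}m.\tag{5}$$

We use Theorem 10 of Maurer and Pontil (2009): for $m\ge2$ independent, identically distributed variables in $[0,1]$, the sample standard deviation differs from the true one by more than $\zeta$ with probability at most $2e^{-(m-1)\zeta^2/2}$.

*The initial estimates.* At each pair, $\delta^{Q^\pi}$ has mean zero and lies in an interval of length $H$. Consider the event that, for every $x\in X$, the first $m$ outcomes satisfy the following:

- Their next-state distribution is within $\zeta$ of the true one in total variation.
- Their average of $\delta^{Q^\pi}$ has magnitude at most $H\zeta$.
- Their sample standard deviation of $\delta^{Q^\pi}$ is within $H\zeta$ of $\sigma(x)$.

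There are at most $2^{K+1}$ sets of next states, since $|S|\le K$. By Hoeffding's inequality and the cited result, this event fails with probability at most

$$K(2^{K+1}+4)\,e^{-m\zeta^2/4}\le e^{-\ell}.$$

Suppose that it holds. Let $P$ and $\tilde P$ be the true and empirical transition matrices on $X$ under $\pi$, and let $\bar\delta$ be the vector of the averages above. The Bellman equations give

$$\tilde Q-Q^\pi=(I-\gamma\tilde P)^{-1}\bar\delta,\qquad \tilde d-d=\gamma\,\tilde d\,(\tilde P-P)(I-\gamma P)^{-1},$$

where $d$ and $\tilde d$ are row vectors of total mass at most $H$. Hence

$$\|\tilde Q-Q^\pi\|_\infty\le H^2\zeta,\qquad\|\tilde d-d\|_1\le2H^2\zeta.\tag{6}$$

Replacing $Q^\pi$ by $\tilde Q$ changes the true standard deviation of the TD error by at most $H^2\zeta$, and its sample standard deviation by at most $\sqrt2H^2\zeta$. So $|\tilde\sigma(x)-\sigma(x)|\le3H^2\zeta$, and the true standard deviation of $\delta^{\tilde Q}$ is at most

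$$\tilde\sigma(x)+4H^2\zeta\le\sigma(x)+7H^2\zeta.\tag{7}$$

*The correction.* Condition on the first $m$ outcomes of every list. The lists in step 3 of Algorithm 2 then satisfy the hypotheses of Theorem 2, with $B=H^2$ and $\mu_x=\tilde d(x)E_x\{\delta^{\tilde Q}\}$. Also, $N_t(x)-m\ge N_t(x)/2\ge m$. With conditional probability at least $1-2e^{-\ell}$, therefore, the sum of the $\hat\mu_x$ is within $3\kappa^2/g+8g\,\widehat{\mathrm{se}}_t^{\,2}$ of $\sum_x\mu_x$ at all such times.

By (1) and (6),

$$\Big|\sum_x\nu(x)\tilde Q(x)+\sum_x\mu_x-J\Big|=\Big|\sum_x(\tilde d-d)(x)E_x\{\delta^{\tilde Q}\}\Big|\le2H^2\zeta\cdot2H^2\zeta=\frac{64H^4(K+\ell)}m .$$

This proves the first half of (5).

By (6), (7) and $\sigma(x)\le H/2$, we have $\sum_x(u_x-w(x))_+\le8H^3\zeta$. The triangle inequality then gives

$$\widehat{\mathrm{se}}_t\le\mathrm{se}_t+\frac{8H^3\zeta}{\sqrt{2m}}\le\mathrm{se}_t+\frac{23H^3\sqrt{K+\ell}}m .$$

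Since $\kappa^2\le K+\ell$, the second half of (5) follows. The total failure probability is at most $3e^{-\ell}=\eta$.

*Part (a).* The stated parameters satisfy $m\ge2$ and $gH^2\le m$. At the times in question, (5) gives $\kappa\,\widehat{\mathrm{se}}_t\le\varepsilon/20+\varepsilon/60=\varepsilon/15$. Each of the three terms of $\rho_t$ is then at most $\varepsilon/3$.

*Part (b).* There are $i+1$ gains for $m=2^i$, and $\sum_{i\ge1}1/(i(i+1))=1$. So (5) holds for all runs simultaneously with probability at least $1-\eta$, and then $J\in I_t$.

Fix $t$, and let $\ell'$ and $\kappa'$ be the values of $\ell$ and $\kappa$ used by its runs. Then $\ell'\le\ell_t$, $\kappa'\ge1$ and $m>n_t/4$. Put $g^*=\kappa'/\widehat{\mathrm{se}}_t$.

If $g^*<1/H^2$, then $\kappa'\widehat{\mathrm{se}}_t>H$, which already exceeds the half-length of $I_t$. Otherwise consider the largest available gain not exceeding $g^*$. It either exceeds $g^*/2$ or equals $m/H^2$. In all cases the half-length is at most

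$$14\kappa'\,\widehat{\mathrm{se}}_t+\frac{3\kappa'^2H^2+64H^4(K+\ell')}m\le14\kappa'\,\mathrm{se}_t+\frac{389H^4(K+\ell')}m,$$

which gives the stated bound. $\diamond$

### Proof of Theorem 4

Throughout, $d$, $\sigma$, $w$ and $\delta=\delta^{Q^\pi}$ refer to $\mathcal M_0$. The notation $o(1)$ refers to a parameter $h\to0$, with $\mathcal M_0$ and $\eta$ fixed. Put $\beta=\log(1/(10\eta))$, so that $\log2\le\beta\le\ell\le6\beta$.

*Requests.* In each state designate one *spare* action, choosing a pair outside $X$ if possible. Call the non-spare pairs of $X$ *candidates*. Since $|A|\ge2$, there are at least $K/2$ candidates.

To *request* $(s,a)$, the behavior takes spare actions until it is in $s$, and then takes $a$. Candidates are thus visited only when requested.

The behaviors below make a bounded number of requests, take spare actions until a fixed time $t$, and act uniformly at random after $t$. All the MDPs we use are recurrent with common constants. So these behaviors are non-starving, and $t$ can be chosen large enough that the requests finish by time $t$ with probability $1-o(1)$ in each MDP.

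*Alternatives.* For a set $T$ of candidates, let $\mathcal M_T$ be obtained by giving each $P_x$, $x\in T$, the density

$$f_x=1+\frac{h\,\delta}{d(x)\sigma(x)^2}$$

with respect to its original law. For small $h$ this density lies in $[1/2,3/2]$. Under the original law,

$$Ef_x=1,\qquad Ef_x^2=1+\frac{h^2}{w(x)^2},\qquad E\sqrt{f_x}=1-\frac{h^2}{8w(x)^2}+O(h^3).\tag{8}$$

Under the new law, $\delta$ has mean $h/d(x)$. The discounted visit counts and the weights $w$ of $\mathcal M_T$ converge to those of $\mathcal M_0$. Applying (1) in $\mathcal M_T$, with $Q$ equal to the action values of $\mathcal M_0$, gives

$$J(\mathcal M_T)-J(\mathcal M_0)=(1+o(1))\,|T|\,h.\tag{9}$$

**Case 1: $K\ge2^{20}\beta$.** Set

$$k=\lfloor\sqrt{K\beta}/2\rfloor,\qquad q=\lceil k/\beta\rceil,\qquad M=\lceil e^{k/16}\rceil,\qquad\Lambda=2Me^\beta,\qquad\varepsilon=kh/3.$$

Then $k\ge\sqrt{K\beta}/4\ge256\beta$, $\;kq\le K/2$, and $\kappa^2\le14k$.

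Arrange $kq$ candidates in $k$ rows of $q$. Form sets $T_1,\dots,T_M$ independently, each containing one uniformly random candidate from each row. For $i\ne j$,

$$E\,2^{|T_i\cap T_j|}=(1+1/q)^k\le e^\beta.$$

We may therefore fix sets such that

$$\frac1M\sum_i\sum_{j\ne i}2^{|T_i\cap T_j|}\le Me^\beta.\tag{10}$$

The family consists of $\mathcal M_0$ and the $\mathcal M_{T_i}$. Write $\Pr_0$ and $\Pr_i$ for their laws. Let $L_i$ be the running product of the densities $f_x$ over all outcomes observed at pairs $x\in T_i$.

*The behavior.* There are three phases.

1. Request each of the $kq$ candidates $\lceil w(x)^2/(32h^2)\rceil$ times.
2. Continue requesting them, in a fixed order, until each has $\lceil w(x)^2/(2h^2)\rceil$ visits. Check before this phase and after each request whether some $L_i\ge\Lambda$, and if so end the phase. Let $I$ be the least such $i$, or $I=1$ if there is none.
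3. Request each $x\in X\setminus T_I$ a further $\lceil Kw(x)^2/(kh^2)\rceil$ times.

The behavior is the same function of the data in every member of the family. Hence $L_i$ at time $t$ is the likelihood ratio $d\Pr_i/d\Pr_0$ of the first $t$ transitions.

Once the requests have finished,

$$\mathrm{se}_t^2\le(1+o(1))(32k+k)h^2\le36kh^2 .$$

Thus $\mathrm{se}_t\le18\varepsilon/\sqrt k\le68\varepsilon/\kappa$, which proves (a).

*The true alternative is often selected.* Let $E_i$ be the event that all requests finish by time $t$, that $L_i<\Lambda$ after phase 1, that $L_i\ge\Lambda$ after phase 2, and that $I=i$. To bound $\Pr_i(E_i)$, evaluate the likelihood ratios along the full schedule of phases 1 and 2, without early stopping, using the lists drawn in advance. Apart from unfinished requests, $E_i$ can fail in only three ways.

First, $L_i$ may be at least $\Lambda$ after phase 1. By (8), its mean under $\Pr_i$ at that point is $(1+o(1))e^{k/32}$. Markov's inequality bounds the probability by $e^{-k/32}\le2^{-8}$.

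Second, $L_i$ may be below $\Lambda$ at the end of the full schedule. By (8), this has probability

$$E_0\{L_i1_{L_i<\Lambda}\}\le\sqrt\Lambda\,E_0\sqrt{L_i}=(1+o(1))\sqrt\Lambda\,e^{-k/16}\le(2+o(1))\,e^{\beta/2-k/32}<0.02,$$

where $E_0$ denotes expectation under $\Pr_0$.

Third, some $L_j$ with $j\ne i$ may reach $\Lambda$. Under $\Pr_i$, $L_j$ is a product of independent positive factors with means at least one, so it is a submartingale. By (8) and $e^{1/2}<2$, its final mean is at most $2^{|T_i\cap T_j|}$ for small $h$. Doob's maximal inequality and (10) bound the probability of this failure, averaged over $i$, by $Me^\beta/\Lambda=1/2$.

For small $h$, therefore,

$$\frac1M\sum_{i=1}^M\Pr\nolimits_i(E_i)\ge0.45.\tag{11}$$

*No estimator succeeds.* The events $E_1,\dots,E_M$ are disjoint. On $E_i$, the last request of phase 2 takes $L_i$ from below $\Lambda$ to at most $3\Lambda/2$. No pair in $T_i$ is visited again by time $t$, so $L_i\le3\Lambda/2$ at time $t$.

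Suppose an estimator has failure probability at most $\eta$ in every member, and let $F=\{|\hat J-J(\mathcal M_0)|>\varepsilon\}$. By (9), the value of each alternative exceeds $J(\mathcal M_0)$ by more than $2\varepsilon$. Success in an alternative therefore implies $F$. Using (11) and $e^{-\beta}=10\eta$,

$$\eta\ge\Pr\nolimits_0(F)\ge\sum_i\Pr\nolimits_0(E_i\cap F)\ge\frac2{3\Lambda}\sum_i\big(\Pr\nolimits_i(E_i)-\eta\big)\ge\frac{0.4}{3e^\beta}=\frac43\,\eta .$$

This contradiction proves (b).

**Case 2: $K<2^{20}\beta$.** Here $\kappa^2$ is at most an absolute multiple of $\beta$, and a two-point argument suffices. Fix a candidate $x_1$, take the family $\{\mathcal M_0,\mathcal M_{\{x_1\}}\}$, and put $\varepsilon=h/3$.

Request $x_1$ exactly $\lceil\beta w(x_1)^2/(2h^2)\rceil$ times, and every other $x\in X$ exactly $\lceil K\beta w(x)^2/h^2\rceil$ times. Once the requests have finished, $\mathrm{se}_t^2\le4h^2/\beta$, which gives (a).

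By (8), the likelihood ratio has second moment at most $e^\beta$ under $\Pr_0$. If both failure probabilities were at most $\eta$, then with $F$ as above, (9) and Cauchy–Schwarz would give

$$(1-\eta)^2\le\Pr\nolimits_1(F)^2\le e^\beta\Pr\nolimits_0(F)\le1/10,$$

which is false. This proves (b).

*Positive action probabilities.* In either case, let the behavior act uniformly at random with probability $h/t$ on each of its first $t$ steps. This changes the law of the data by at most $h$ in total variation. Part (a) is unaffected. Both contradictions hold with a margin independent of $h$, so part (b) also holds for small $h$. $\diamond$
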